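# Tight Regret Exponents for Cox Contextual Pricing with Known or Regular Baselines

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual pricing under the Cox proportional hazards model, the context raises a baseline survival function to a power. Existing guarantees assume a bounded price range. For horizon $T$ and dimension $d$, they give regret $\tilde O(T^{2/3}+\sqrt{dT})$ for an unknown baseline and, under further conditions, $O(d\log T)$ for a known one. We show that neither bound extends to unrestricted prices, and we find the correct rates for i.i.d. contexts with a bounded context effect. For normalized Myerson-regular baselines, nonnegative context effects and $T\gtrsim d^{5/2}$, the minimax regret is $\tilde\Theta(d^{1/3}T^{2/3})$. The upper bound holds for an unknown baseline, while the lower bound holds for the known baseline $1/(1+p)$. For known baselines with monotone hazard rate and $T\gtrsim d^4$, the worst rate is $\tilde\Theta(d^{2/3}T^{1/3})$, and a uniform distribution attains it. We also determine the minimax regret for every known nondegenerate baseline with finite optimal revenue, up to logarithmic factors and an additive $d^2$. Every exponent of $T$ in $(0,1)$ occurs.

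## 1. Introduction

In contextual dynamic pricing, a seller sees a context $x_t\in\mathbb R^d$, posts a price, and learns only whether the customer's valuation $v_t$ exceeds it. Choi et al. (2023) proposed the Cox proportional hazards (PH) model for this problem:
$$\mathbb P(v_t>p\mid x_t)=S_0(p)^{\exp(x_t^T\beta)},\qquad S_0=1-F_0 .$$
They report regret $\tilde O(T^{2/3}d)$ for an unknown baseline $F_0$ and leave the dependence on $d$ open. For a known baseline satisfying smoothness and curvature conditions they report $O(d\log T)$, and they remark that the order is $\sqrt T$ without those conditions.

All of these bounds use their Assumption 3. It gives the seller a bounded search range that has the optimal prices in its interior and on which $F_0$ stays away from 0 and 1. We ask how far the bounds extend without such a range.

The answer is governed by two features that distinguish the PH model from the linear and log-linear valuation models. First, the context changes the *tail index* of a heavy-tailed baseline. Near-optimal prices can then be so high that they almost never sell. Second, the context does not move the *support*. The optimal price can then be the lowest valuation, which sells whatever $\beta$ is. In both cases the best prices reveal little about $\beta$.

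*Table 1. Regret in the PH model. In the rows marked "This work", all nonnegative prices are allowed and the baselines are continuous. The upper bound holds for each baseline in the class, and one fixed baseline attains it.*

| Source | Baseline | Regret | Horizon |
|---|---|---|---|
| *(If $F_0$ is unknown)* | | | |
| Choi et al. (2023) | bounded search range | $\tilde O(T^{2/3}d)$ | |
| Kim et al. (2025) | bounded price grid | $\tilde O(T^{2/3}+\sqrt{dT})$ | |
| This work | regular, normalized | $\tilde\Theta(d^{1/3}T^{2/3})$ | $T\gtrsim d^{5/2}$ |
| *(If $F_0$ is known)* | | | |
| Choi et al. (2023) | their Assumptions 3–5 | $O(d\log T)$ | |
| This work | monotone hazard rate | $\tilde\Theta(d^{2/3}T^{1/3})$ | $T\gtrsim d^{4}$ |
| This work | bounded support | $\tilde\Theta(\sqrt{dT})$ | $T\gtrsim d^{3}$ |
| This work | regular, normalized | $\tilde\Theta(d^{1/3}T^{2/3})$ | $T\gtrsim d^{5/2}$ |

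**Contributions.** All results concern minimax expected regret with i.i.d. contexts and $x_t^T\beta$ in a fixed bounded interval. For regular baselines this interval starts at 0, so that every customer's valuation is regular.

1. For normalized regular baselines we prove the rate $\tilde\Theta(d^{1/3}T^{2/3})$ when $T\gtrsim d^{5/2}$ (Theorem 6.2). In the worst case over this class, being told the baseline saves at most a polylogarithmic factor. The dimension multiplies $T^{2/3}$, so the additive rate of Kim et al. (2025) is unattainable here.
2. For every known nondegenerate baseline with finite optimal revenue, we express the minimax regret through an explicit modulus, up to logarithmic factors and an additive $d^2$ (Theorem 6.7). No smoothness, shape or further tail condition is needed.
3. We show that a known uniform baseline forces regret $\Omega(d^{2/3}T^{1/3})$ when $T\gtrsim d^{5/2}$. Up to the same error terms, no continuous baseline with monotone hazard rate is harder (Theorem 6.8). For each $\alpha\in(0,1)$, some known baseline has rate $\tilde\Theta(d^{1-\alpha}T^\alpha)$ when $T\gtrsim d^{1+1/\alpha}$ (Theorem 6.9).

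These lower bounds do not contradict Choi et al., whose Assumption 3 excludes the examples.

**Outline of paper.** Section 2 covers earlier work and Section 3 fixes the setting. Section 4 defines the modulus, Section 5 gives the algorithms, and Section 6 contains the analysis. Section 7 concludes, and Appendix A holds the remaining proofs.

## 2. Related Works

**Pricing with a known demand family.** Broder & Rusmevichientong (2012) proved that parametric pricing has regret of order $\log T$ for well-separated families, and that an uninformative price can raise this to $\sqrt T$. Javanmard & Nazerzadeh (2019) and Xu & Wang (2021) obtained logarithmic regret for linear valuations with known smooth log-concave noise. Theorem 6.5 of Choi et al. (2023) is the PH counterpart and is the closest result to ours. Our uniform example has an uninformative optimal price, yet its rate lies strictly between $\log T$ and $\sqrt T$.

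**Pricing with an unknown baseline.** The $T^{2/3}$ lower bounds of Kleinberg & Leighton (2003) and Xu & Wang (2022) hide a bump in an unknown demand curve. Ours uses a known curve. Kim et al. (2025) obtained $\tilde O(T^{2/3}+\sqrt{dT})$ in the PH model on price grids. For linear valuations, see Tullii et al. (2024), Fan et al. (2026), Gong et al. (2026) and Xu & Wang (2026). From Tullii et al. we borrow the plan of first estimating the context effect and then sharing price estimates across contexts.

The survival function $1/(1+p)$ is a standard hard example for pricing from samples (Dhangwatnotai et al., 2015; Huang et al., 2018). There the difficulty is to detect a truncation far out in the tail. Our alternatives can be told apart at moderate prices, and the difficulty is the revenue lost by posting them.

**The cost of information.** Costly information is the familiar source of $T^{2/3}$ regret in partial monitoring (Bartók et al., 2014). Lattimore (2022) built infinite games with every exponent in $[1/2,1]$. Our modulus is a two-point relative of the information ratio (Russo & Van Roy, 2018) and the decision-estimation coefficient (Foster et al., 2021; 2023). The lower bound uses an Assouad-type product prior. The layered design of the upper bound is due to Auer (2002), and Li et al. (2017) adapted it to generalized linear models.

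## 3. Problem Setting

Fix a price set $\mathcal P\subseteq[0,\infty)$ and an interval $U=[u_-,u_+]$ with $u_-<u_+$. In round $t=1,\dots,T$:

1. The seller observes $x_t$. Its *index* $u_t=x_t^T\beta\in U$ is hidden.
2. The seller posts $p_t\in\mathcal P$.
3. The seller observes $y_t=\mathbb 1_{v_t>p_t}$. Given the past, $x_t$ and $p_t$, this is Bernoulli with mean $q(u_t,p_t)$.

Here, with cumulative hazard $\Lambda_0=-\log S_0\in[0,\infty]$,
$$q(u,p)=e^{-e^u\Lambda_0(p)},\quad r(u,p)=p\,q(u,p),\quad V(u)=\sup_{p\in\mathcal P}r(u,p),\quad \Delta(u,p)=V(u)-r(u,p).$$
The regret is $R(T)=\sum_t\Delta(u_t,p_t)$.

Let $\mathfrak R(T,d;S_0)$ be the infimum over policies of the supremum of $\mathbb E R(T)$ over all parameters and context laws allowed by Section 6.1. The policy knows $S_0$, $U$ and $T$. For a class $\mathcal S$, define $\mathfrak R(T,d;\mathcal S)$ in the same way, except that the policy knows only that $S_0\in\mathcal S$ and the supremum also runs over $\mathcal S$.

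We take $T\ge3$ and write $L=\log T$. Positive constants $c,C$ may change from line to line. They may depend on $U$, on the bound for $\|\beta\|_2$, and, when one baseline is fixed, on $S_0$ and $\mathcal P$. They never depend on $d$ or $T$.

## 4. The Cost of Information in the PH Model

For $J=[u,u']\subseteq U$ and a price $p$, write $q=q(u,p)$ and $q'=q(u',p)$. Define
$$\Delta_J(p)=\Delta(u,p)+\Delta(u',p),\qquad D_J(p)=\frac{(q-q')^2}{q+q'}+\frac{(q-q')^2}{2-q-q'},$$
with $0/0=0$. The first quantity is the cost of $p$ at the two endpoints of $J$. The second measures how well one observation separates them. The modulus is
$$\phi_J(n)=\inf_{p\in\mathcal P}\frac{\Delta_J(p)}{1/n+D_J(p)},\qquad \Phi(n)=\sup_{J\subseteq U}\phi_J(n). \tag{1}$$

**Intuition.** Take $S_0(p)=1/(1+p)$ and suppose that $e^u$ is either $1+a$ or $1+4a$, with $a$ small. A price that sells with probability $s$ costs at least of order $a+s$ under one of the two hypotheses. Ignoring logarithms, it yields information $a^2s$. Over $n$ rounds the seller therefore either loses $na$ or pays $a^{-2}$ to learn the truth. The two balance at $n^{2/3}$. With $d$ separate customer types and $n=T/d$, the total is $d^{1/3}T^{2/3}$.

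**Shape classes.** A baseline has *monotone hazard rate* if $\Lambda_0$ is convex. It is *regular* if $1/S_0$ is convex; for smooth positive densities this is Myerson's condition of a nondecreasing virtual value. Let $\mathcal S_{\rm reg}$ consist of the continuous regular baselines with $S_0(0)=1$ and $1/4\le S_0(1)\le3/4$. The last condition fixes the unit of money.

## 5. Proposed Algorithms

**Layered design.** Algorithm 1 produces in each round an interval $J_t$ meant to contain $u_t$. Its inputs are an accuracy $\varepsilon\in[1/T,1]$, a bound $\mathcal B$ on $\|\beta\|_2$, a reference price $p_0$, and a rule $J\mapsto p(J)$.

Write $\dot q=\partial q/\partial u$. With $\zeta=e^u\Lambda_0(p)$, the Fisher information is
$$\mathcal I(u,p)=\frac{\dot q^2}{q(1-q)}=\frac{\zeta^2}{e^\zeta-1}\le1 .$$
For a large constant $A\ge1$, set
$$\epsilon_\ell=2^{-\ell}|U|,\qquad \eta=\frac1{AL^{3/2}\sqrt d},\qquad \tau_\ell=\frac{\min(\epsilon_\ell,\eta)}{AL^2}.$$
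Let $M\le CL$ be the least $\ell\ge0$ with $\epsilon_\ell\le\varepsilon$. A layer $\ell<M$ is *coarse* if $\epsilon_\ell>\eta$ and *fine* otherwise. Each such layer stores its own triples $(x_i,\omega_i,\xi_i)$ and maintains
$$G_\ell=I_d+\sum_i\omega_ix_ix_i^T,\qquad \hat\beta_\ell=G_\ell^{-1}\sum_i\omega_i\xi_ix_i .$$

Each coarse layer also runs a forecaster on the rounds it stores. The experts are the maps $x\mapsto q(\Pi_U(x^T\beta'),p_0)$, where $\Pi_U$ is projection onto $U$ and $\beta'$ ranges over a minimal $1/T$-net of the ball of radius $\mathcal B$. The forecast $\hat q_t$ is their average with weights proportional to $\exp(-\frac12\,\text{past squared loss})$.

**Algorithm 1** (round $t$).

1. Start with $J=U$ and $\ell=0$. While $\ell<M$ and $\|x_t\|_{G_\ell^{-1}}\le\tau_\ell$, replace $J$ by the set of points of $U$ within $\epsilon_\ell/4$ of $\Pi_U(x_t^T\hat\beta_\ell)$, and increase $\ell$ by one. Call the results $J_t$ and $\ell_t$. Then $|J_t|\le\epsilon_{\ell_t}$.
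2. If $\ell_t=M$, the round is *free*: any price may be posted, and nothing is stored.
3. If $\ell_t$ is coarse, post $p_0$ and put $\omega_t=1$. Let $m_t\in J_t$ minimize $|q(m,p_0)-\hat q_t|$.
4. If $\ell_t$ is fine, post $p(J_t)$ and let $m_t$ be the left endpoint of $J_t$. Put $\omega_t=\mathcal I(m_t,p_t)$ if $0<e^{u_-}\Lambda_0(p_t)\le L$, and $\omega_t=0$ otherwise.
5. In cases 3 and 4, if $\omega_t>0$, store $(x_t,\omega_t,\xi_t)$ in layer $\ell_t$, where
$$\xi_t=m_t+\frac{y_t-q(m_t,p_t)}{\dot q(m_t,p_t)}.$$

**Modified algorithm when $F_0$ is unknown.** Let $S_0\in\mathcal S_{\rm reg}$. Put $w_t=e^{u_t}\Lambda_0(1)$ and $z_p=\Lambda_0(p)/\Lambda_0(1)$, so that price $p$ sells with probability $e^{-w_tz_p}$. The value $z_1=1$ is known. Moreover, $\log w_t$ lies in a known bounded interval and is linear in $(x_t,1)/\sqrt2$, with a coefficient vector of bounded norm. Algorithm 1 can therefore learn $\log w_t$ using the price 1 alone.

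**Algorithm 2.** Run Algorithm 1 on this problem with $p_0=p(J)=1$ and $\varepsilon=(d/T)^{1/3}$. Let $K=\lceil T^{1/3}\rceil$ and $\mathcal G=\{j/K,\ K/j:1\le j\le K\}$. In a free round, write $J_t=[\log\underline w_t,\log\overline w_t]$ and proceed as follows.

1. Assign the round to the bin $\lfloor L\underline w_t\rfloor$.
2. For each $p\in\mathcal G$, consider the earlier free rounds $i$ in this bin that used $p$. Let $Y$ be their number of sales, and put $\overline Y=Y+A'(\sqrt{YL}+L)$ for a large constant $A'$. Let $\hat z_p$ be the least $z\ge0$ with $\sum_ie^{-\overline w_iz}\le\overline Y$.
3. Post a $p\in\mathcal G$ maximizing the score $p\,e^{-\underline w_t\hat z_p}$.

## 6. Regret Analysis

### 6.1. Assumptions

**Assumption 1** (Bounded i.i.d. contexts and parameter). The $x_t$ are i.i.d. with $\|x_t\|_2\le1$ and $x_t^T\beta\in U$ almost surely. Also $\|\beta\|_2\le\mathcal B$, for a known constant $\mathcal B\ge2(1+\max_{u\in U}|u|)$.

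**Assumption 2** (Finite revenue and nondegeneracy). We have $V(u_-)<\infty$, and some positive $p_0\in\mathcal P$ has $0<S_0(p_0)<1$.

Both assumptions are in force throughout. The lower limit on $\mathcal B$ only leaves room for the hard instances. Assumption 2 gives $c\le V\le C$ on $U$.

For $J=[u,u']$ and a price $p$ we use the notation
$$w=e^u,\quad w'=e^{u'},\quad h=w'-w\asymp|J|,\quad z=\Lambda_0(p).$$
We also put $g(u,p)=\log\frac{V(u)}{r(u,p)}\in[0,\infty]$ and $g_J(p)=g(u,p)+g(u',p)$.

**Lemma 6.1.**

(a) *$\Delta_J(p)\asymp\min\{1,g_J(p)\}$, and $\Delta(\tilde u,p)\le C\Delta_J(p)$ for every $\tilde u\in J$.*

(b) *$D_J(p)\le2(q-q')$. If $0<z<\infty$, then*
$$\frac{h^2ze^{-2w'z}}{2w'}\le D_J(p)\le\frac{h^2z^2}{e^{wz}-1}\le Ch^2\min(z,1).$$
*In particular $\phi_J(n)\le C/h^2$.*

(c) *If $p,p'$ are optimal at $u,u'$ and $z'=\Lambda_0(p')$, then $\Delta_J(p)\le Ch(z-z')$.*

(d) *Let $\theta\in(0,1]$. If every $J$ admits a price with $\Delta_J\le CD_J^\theta$, then $\Phi(n)\le Cn^{1-\theta}$.*

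*Proof.* (a) The first claim follows from $\Delta=V(1-e^{-g})$. If $p=0$ or $z=\infty$, the second is immediate. Otherwise $\log r=\log p-wz$ is affine in $w$, and $\log V$ is a supremum of such functions. So $g$ is convex in $w$ and is largest at an endpoint of $J$.

(b) Both denominators in $D_J$ are at least $q-q'$, which gives the first claim. The displayed bounds follow from
$$hzq'\le q-q'\le hzq,\qquad 2-q-q'\le2w'z,\qquad D_J\le\frac{(q-q')^2}{q(1-q)}.$$
For the last claim, use $p_0$ in (1).

(c) Expanding the definitions gives $g(u',p)+g(u,p')=h(z-z')$. Since $g_J(p)=g(u',p)$, part (a) applies.

(d) The weighted AM–GM inequality gives $D^\theta n^{\theta-1}\le D+1/n$. □

### 6.2. Minimax Regret for Regular Baselines

**Theorem 6.2.** *Let $\mathcal P=[0,\infty)$, $U=[0,u_+]$ and $S_*(p)=1/(1+p)$. For $T\ge Cd^{5/2}$,*
$$c\,d^{1/3}(T/L)^{2/3}\le\mathfrak R(T,d;S_*)\le\mathfrak R(T,d;\mathcal S_{\rm reg})\le CL^9d^{1/3}T^{2/3}.$$

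The proof uses four lemmas. The first turns the modulus into a lower bound for any baseline.

**Lemma 6.3.** *If $d|J|^2\le1$, then $\mathfrak R(T,d;S_0)\ge\frac d4\phi_J(T/d)$.*

*Proof.* Let $J=[u,u']$, and let $e_0,\dots,e_d$ be orthonormal. Draw contexts uniformly from $x^{(j)}=(e_0+e_j)/\sqrt2$, $1\le j\le d$. Draw $\sigma$ uniformly from $\{0,1\}^d$ and set
$$\beta=\sqrt2\Big(ue_0+|J|\sum_j\sigma_je_j\Big).$$
Then $\|\beta\|_2^2\le2(u^2+1)\le\mathcal B^2$, and the index of $x^{(j)}$ is $u$ or $u'$ according to $\sigma_j$. Projecting $\beta$ onto the span of the contexts makes the instance $d$-dimensional.

The posterior of $\sigma$ is always a product measure. Let $\pi_j$ be the posterior probability that $\sigma_j=0$. Put $\kappa_j=\pi_j(1-\pi_j)$, and let $\Gamma_t=\sum_j\kappa_j$ after round $t$.

Suppose round $t$ has context $x^{(j)}$ and price $p$. The sale probability is $\bar q=\pi_jq+(1-\pi_j)q'$. Since $\pi_j$ is a martingale, the expected decrease of $\Gamma$ is the conditional variance of the updated $\pi_j$. By Bayes' rule this variance equals
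$$\kappa_j^2(q-q')^2\Big(\frac1{\bar q}+\frac1{1-\bar q}\Big)\le\kappa_jD_J(p),$$
where we used $\bar q\ge\kappa_j(q+q')$ and $1-\bar q\ge\kappa_j(2-q-q')$.

Write $\phi=\phi_J(T/d)$. The posterior expected regret of the round is
$$\pi_j\Delta(u,p)+(1-\pi_j)\Delta(u',p)\ge\kappa_j\Delta_J(p)\ge\phi\,\kappa_j\big(d/T+D_J(p)\big).$$
Averaging over the uniform choice of $j$ and summing over $t$,
$$\mathbb ER(T)\ge\phi\sum_{t=1}^T\Big(\frac{\mathbb E\Gamma_{t-1}}T+\mathbb E\Gamma_{t-1}-\mathbb E\Gamma_t\Big)\ge\phi\,\Gamma_0=\frac{d\phi}4 .$$
The last inequality holds because $\mathbb E\Gamma_{t-1}\ge\mathbb E\Gamma_T$. □

The second lemma evaluates the modulus for a family that contains $S_*$.

**Lemma 6.4.** *Let $S_0(p)=(1+p^k)^{-1/k}$ with $k\ge1$, $\mathcal P=[0,\infty)$ and $U=[0,u_+]$. For large $n$, put $a=(n\log^2n)^{-k/(2k+1)}$. Some $J$ with $|J|\le Ca$ has $\phi_J(n)\ge cna$. Conversely, $\Phi(n)\le Cn^{(k+1)/(2k+1)}$.*

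*Proof.* Parametrize prices by $s=1/(1+p^k)$. Then $k\log r=\log(1-s)+(w-1)\log s$. Hence
$$g(u,p)=\frac wk\,\mathrm{kl}(1-1/w,\ s), \tag{2}$$
where $\mathrm{kl}$ is the Bernoulli relative entropy.

For the lower bound, choose $1-1/w=a$ and $1-1/w'=4a$, so that $h\le Ca$. Relative entropy dominates squared Hellinger distance, so
$$k\,g_J(p)\ge(\sqrt a-\sqrt s)^2+(2\sqrt a-\sqrt s)^2\ge(a+s)/7 .$$
Thus $\Delta_J(p)\ge c(a+s)$. Since $e^{-z}=s^{1/k}$ and $w\ge1$, Lemma 6.1(b) gives
$$D_J(p)\le Ca^2s^{1/k}\log^2(e/s)\le Ca^{1+1/k}(a+s)\log^2n=\frac{C(a+s)}{na}.$$
For $s\le a$, the middle step uses that $s^{1/k}\log^2(e/s)$ increases near 0. For $s>a$ it uses $s^{1/k}\le sa^{1/k-1}$. Also $1/n\le(a+s)/(na)$, so $\phi_J(n)\ge cna$.

For the upper bound, take any $J$ of positive length and the price with $s=1-1/w'$. Then $h\le Cs$, $1-s\ge c$ and $z\ge c$. Bounding (2) by the $\chi^2$-divergence gives $\Delta_J\le Ch^2/s$. Moreover,
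$$q\ge q'=s^{1/k}(s^s)^{w'/k}\ge cs^{1/k},\qquad D_J\ge\tfrac12q(1-e^{-hz})^2\ge ch^2s^{1/k}.$$
Because $h\le Cs$, we have $h^2/s\le C(h^2s^{1/k})^{k/(2k+1)}$. Lemma 6.1(d) finishes the proof. □

The other two lemmas describe the algorithms. They are proved in Appendices A.1 and A.2.

**Lemma 6.5.** *Let $d\le T$, and let $A$ be a sufficiently large constant. Whatever prices are posted in free rounds, Algorithm 1 has $u_t\in J_t$ for all $t$ with probability at least $1-C/T$. It always has at most $Cd^2L^9$ coarse rounds, and*
$$\sum_{t\ \mathrm{fine}}\epsilon_{\ell_t}^2\omega_t\le CdL^6 .$$

**Lemma 6.6.** *Let $S_0\in\mathcal S_{\rm reg}$ and $U=[0,u_+]$. Then $V\le3$. If $\varepsilon\le1/L$, the free rounds of Algorithm 2 have expected regret at most $C(L^{3/2}T^{2/3}+\varepsilon LT)$, uniformly over $\mathcal S_{\rm reg}$.*

*Proof of Theorem 6.2.* Use Lemma 6.4 with $k=1$ and $n=T/d$. Its interval has $d|J|^2\le Cdn^{-2/3}\le1$, so Lemma 6.3 gives the first inequality. The second holds because $S_*\in\mathcal S_{\rm reg}$.

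For the third, we may assume that $T$ is large and $\varepsilon\le1/L$, since otherwise $R(T)\le3T$ suffices. In Algorithm 2 every fine round has $\omega_t\ge c$ and $\epsilon_{\ell_t}>\varepsilon$. By Lemma 6.5, at most $C(d^2L^9+dL^6/\varepsilon^2)$ rounds are not free, and each costs at most 3. Add the bound of Lemma 6.6 and note that $d/\varepsilon^2=\varepsilon T=d^{1/3}T^{2/3}\ge d^2$. □

**Discussion on lower bound.** In the hard instances, every valuation has a finite mean and a unique optimal price. That price is at most $1/a\le(TL^2)^{1/3}$. The lower bound therefore persists under any price cap of at least $(TL^2)^{1/3}$.

### 6.3. Minimax Regret when $F_0$ is Known

**Theorem 6.7.** *For every baseline and price set satisfying Assumption 2, and all $d$ and $T$,*
$$\tfrac14d\,\Phi(T/d)-Cd^2\le\mathfrak R(T,d;S_0)\le CL^6d\,\Phi(T/d)+CL^9d^2 .$$

*Proof.* Lemma 6.3 covers the intervals with $d|J|^2\le1$. Longer intervals have $\phi_J\le Cd$ by Lemma 6.1(b). This proves the lower bound.

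For the upper bound we may assume $d\le T$, since $R(T)\le CT$. Write $\Phi=\Phi(T/d)$ and choose $p(J)$ so that
$$\Delta_J(p(J))\le(\Phi+1)\big(d/T+D_J(p(J))\big).$$
For a measurable choice, take the first such price from a countable dense subset of the graph of $S_0$ over $\mathcal P$. Run Algorithm 1 with $\varepsilon=1/T$, and post $p(J_t)$ in free rounds as well.

Suppose that $u_t\in J_t$ for all $t$. By Lemma 6.1(a), a fine or free round costs at most $C(\Phi+1)(d/T+D_{J_t}(p_t))$.

In a fine round with $\omega_t>0$, Lemma 6.1(b) gives $D_{J_t}(p_t)\le C\epsilon_{\ell_t}^2\omega_t$. In any other fine or free round, either $\Lambda_0(p_t)=0$, or $q(\cdot,p_t)\le1/T$ on $U$, or $|J_t|\le1/T$. Since $|\dot q|\le1$, each case gives $D_{J_t}(p_t)\le2(q-q')\le2/T$.

By Lemma 6.5 these rounds cost at most $C(\Phi+1)dL^6$ in total. Coarse rounds cost at most $Cd^2L^9$, and the failure event contributes at most $C$. □

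Let $\lambda_0$ be the baseline hazard rate and, following Choi et al., put $\psi(p)=p\lambda_0(p)$.

**Theorem 6.8.** *Let $\mathcal P=[0,\infty)$, and let $S_0$ be continuous with $S_0(0)=1$.*

(a) *If $\Lambda_0$ is convex, then $\mathfrak R(T,d;S_0)\le CL^9(d^{2/3}T^{1/3}+d^2)$.*

(b) *Suppose that $F_0$ has a density and its support starts at $p_{\rm lo}>0$. Suppose that $\psi(p)\ge\psi(p_{\rm lo})>0$ whenever $p\ge p_{\rm lo}$ and $S_0(p)>0$, and that $\psi$ is Lipschitz on a right neighbourhood of $p_{\rm lo}$. If $-\log\psi(p_{\rm lo})$ lies in the interior of $U$, then $\mathfrak R(T,d;S_0)\ge c\,d^{2/3}T^{1/3}$ for $T\ge Cd^{5/2}$.*

The proof is in Appendix A.3. Both parts apply to the uniform distribution on $[1,3]$ with $U=[0,1]$, for which $\psi(p)=p/(3-p)$.

The optimal prices in this example are $\max\{1,3/(1+e^u)\}$, so the lower bound also holds on the search range $[1,2]$. On that range $F_0$ is linear and $\psi'\ge3/4$, so the smoothness and curvature conditions of Choi et al. hold. What fails is their Assumption 3(c,d) at the lower endpoint, where $F_0$ vanishes and the optimum can lie. This alone raises the regret from logarithmic to polynomial.

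**Theorem 6.9.** *Let $\mathcal P=[0,\infty)$ and $U=[0,1]$. For every $\alpha\in(0,1)$ there is a continuous baseline such that, for $T\ge Cd^{1+1/\alpha}$,*
$$cL^{-1}d^{1-\alpha}T^\alpha\le\mathfrak R(T,d;S_0)\le CL^9d^{1-\alpha}T^\alpha .$$
*For $\alpha=1/2$ it can be chosen with bounded support. Every continuous baseline with bounded support has $\mathfrak R(T,d;S_0)\le CL^9(\sqrt{dT}+d^2)$.*

The baselines are constructed in Appendix A.4.

## 7. Concluding Remarks

Without a well-placed search range, learning $\beta$ alone can be as hard as the whole semi-parametric problem. Among known baselines, the worst exponent is $1/3$ under a monotone hazard rate, $1/2$ under bounded support, and $2/3$ under regularity.

We have not optimized the logarithmic factors. The forecaster in the coarse layers takes time exponential in $d$, so the upper bounds are statistical statements. We do not determine the rates at horizons where the additive $d^2$ dominates, or for adaptively chosen contexts.

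## A. Proofs

### A.1. Proof of Lemma 6.5

**Counting.** Storing round $i$ multiplies $\det G_\ell$ by $1+\omega_i\|x_i\|^2_{G_\ell^{-1}}$, where $\omega_i\tau_\ell^2\le\omega_i\|x_i\|^2_{G_\ell^{-1}}\le1$. Since $\det G_\ell\le(1+T)^d$,
$$\sum_{i\text{ in layer }\ell}\omega_i\le\frac{4dL}{\tau_\ell^2}. \tag{3}$$
Summing over at most $CL$ layers gives both deterministic claims.

**Conditioning.** Realize the outcomes as $y_t=\mathbb 1\{Z_{\ell_t,t}<q(u_t,p_t)\}$, with independent uniform variables $Z_{\ell,t}$. Let $\mathcal H_\ell$ be generated by all contexts and all $Z_{k,t}$ with $k<\ell$.

Prices and weights in a layer do not depend on that layer's outcomes. By induction, $\mathcal H_\ell$ therefore determines which rounds reach layer $\ell$ and their intervals on arrival. For $\ell<M$ it also determines which rounds are stored there, with their prices and weights.

Let $E_\ell\in\mathcal H_\ell$ be the event that every round reaching layer $\ell$ arrives with $u_t$ in its interval. The event $E_0$ is certain. It suffices to prove that $\mathbb P(E_{\ell+1}^c\mid\mathcal H_\ell)\le CT^{-3}$ on $E_\ell$.

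Condition on $\mathcal H_\ell$, assume $E_\ell$, and fix a round with context $x$ that passes layer $\ell$. For the rounds $i$ stored there earlier, write $\xi_i=u_i+b_i+\nu_i$, where
$$b_i=\frac{q(u_i,p_i)-q(m_i,p_i)}{\dot q(m_i,p_i)}-(u_i-m_i),\qquad \nu_i=\frac{y_i-q(u_i,p_i)}{\dot q(m_i,p_i)} .$$
The coefficients $a_i=\omega_ix^TG_\ell^{-1}x_i$ are fixed by the conditioning. They satisfy $|a_i|\le\omega_i\tau_\ell$ and $\sum_ia_i^2/\omega_i\le\tau_\ell^2$. We have
$$x^T(\hat\beta_\ell-\beta)=-x^TG_\ell^{-1}\beta+\sum_ia_i(b_i+\nu_i),$$
so the Cauchy–Schwarz inequality gives
$$|x^T(\hat\beta_\ell-\beta)|\le\tau_\ell\mathcal B+\tau_\ell\Big(\sum_i\omega_ib_i^2\Big)^{1/2}+\Big|\sum_ia_i\nu_i\Big|. \tag{4}$$
We bound each term by $C\epsilon_\ell/A$, with $C$ independent of $A$. For the first term this is immediate.

**Fine layers.** At a stored price, $\zeta=e^u\Lambda_0(p_i)\le CL$ on $U$. The logarithmic derivatives in $u$ of $q$, $1-q$ and $|\dot q|$ are $-\zeta$, $\zeta/(e^\zeta-1)$ and $1-\zeta$. Since $|J_i|\le\eta\le1/L$, each of these three functions varies by a bounded factor over $J_i$. Hence
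$$|b_i|\le CL\epsilon_\ell^2,\qquad \operatorname{Var}\nu_i\le\frac C{\omega_i},\qquad \omega_i|\nu_i|\le\frac{\zeta}{1-e^{-\zeta}}\Big|_{u=m_i}\le CL .$$
By (3), the second term of (4) is at most $CL^{3/2}\sqrt d\,\epsilon_\ell^2\le C\epsilon_\ell/A$. By Bernstein's inequality, the third is at most $C\tau_\ell L^2\le C\epsilon_\ell/A$ with probability at least $1-T^{-4}$.

**Coarse layers.** Here $c\le|\dot q(\cdot,p_0)|\le C$ on $U$, and the second derivative is bounded. The $\nu_i$ are bounded martingale differences. By Azuma's inequality, the third term is at most $C\tau_\ell\sqrt L$ with probability at least $1-T^{-4}$.

For predictions and outcomes in $[0,1]$, exponential weighting at rate $1/2$ has cumulative squared loss within $2\log N$ of the best of $N$ experts (Cesa-Bianchi & Lugosi, 2006, Section 3.3). Here $\log N\le CdL$, and some expert has cumulative loss within $C$ of that of the true probabilities $q_i=q(u_i,p_0)$. With $\delta_i=\hat q_i-q_i$, summing over the whole layer gives
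$$\sum_i\delta_i^2-2\sum_i\delta_i(y_i-q_i)\le CdL .$$
By Hoeffding's lemma, $\exp\{2\sum_i\delta_i(y_i-q_i)-\frac12\sum_i\delta_i^2\}$ has mean at most 1. So $\sum_i\delta_i^2\le CdL$ with probability at least $1-T^{-4}$.

Since $u_i\in J_i$, the choice of $m_i$ gives $|q(m_i,p_0)-q_i|\le|\delta_i|$. Thus $|m_i-u_i|\le\min(\epsilon_\ell,C|\delta_i|)$ and
$$|b_i|\le C(m_i-u_i)^2\le C\epsilon_\ell|\delta_i| .$$
The second term of (4) is therefore at most $C\tau_\ell\epsilon_\ell\sqrt{dL}\le C\epsilon_\ell/A$.

In both cases, (4) is at most $\epsilon_\ell/4$ once $A$ is large. Projection onto $U$ does not increase the error. A union bound over the rounds completes the proof. □

### A.2. Proof of Lemma 6.6

**Discretization.** For $u\ge0$, the function $f=(1/S_0)^{e^u}$ is convex with $f(0)=1$. Hence
$$\frac1{r(u,p)}-\frac1p=\frac{f(p)-1}p\quad\text{is nondecreasing in }p. \tag{5}$$
For $p\ge1$ this gives $1/r(u,p)\ge f(1)-1\ge1/3$. So $V\le3$.

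For $p\ge1$, the grid price $p'=K/\lceil K/p\rceil\le p$ satisfies $1/p'-1/p\le1/K$. By (5) and $V\le3$, we get $r(u,p)-r(u,p')\le9/K$. A price in $[1/K,1)$ can be rounded down at a loss of at most $1/K$, and smaller prices earn less than $1/K$. Restricting to $\mathcal G$ therefore costs at most $9T/K$ in total. Note also that $\sum_{p\in\mathcal G}p\le CKL$.

**Optimism.** There are at most $CL$ bins. For a bin and a price $p$, let $N$ be the number of earlier free rounds using that pair, and put $Q=\sum_ie^{-w_iz_p}$ over those rounds. The process $Y-Q$ is a martingale with increments bounded by 1 and predictable variance at most $Q$.

Apply Freedman's inequality, with a union bound over pairs and dyadic ranges of $Q$. With probability at least $1-1/T$, we have $|Y-Q|\le C(\sqrt{QL}+L)$ for all pairs at all times. For large $A'$ this implies
$$Q\le\overline Y\le Q+C(\sqrt{QL}+L). \tag{6}$$
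We work on this event and that of Lemma 6.5. Their failure adds at most $C$ to the expected regret.

Since $\overline w_i\ge w_i$, (6) gives $\hat z_p\le z_p$. Every score is thus at least the true revenue of its price.

**One round.** Let $p$ be the posted price, $\bar r$ its score, $r$ its true revenue, and $r^*\le\min(3,\bar r)$ the best revenue on the grid. We claim that, if $N\ge1$,
$$r^*-r\le C\sqrt{pL/N}+C\varepsilon L. \tag{7}$$
This is trivial when $N<C_1pL$ for a constant $C_1$. So assume $N\ge C_1pL$ with $C_1$ large.

We have $\bar r\ge r(u_t,1)\ge c$. Hence $e^{-\underline w_t\hat z_p}\ge c/p$, and $\hat z_p\le CL$ because $p\le K$. Within a bin, $|\overline w_i-\underline w_t|\le C/L$. Therefore
$$\overline Y\ge\sum_ie^{-\overline w_i\hat z_p}\ge cN/p .$$
By (6), $Q\ge cN/p\ge L$. In particular $z_p<\infty$, and $\log(\overline Y/Q)\le C\sqrt{pL/N}$.

If $z_p>e^\varepsilon\hat z_p$, then $\overline w_i\le e^\varepsilon w_i$ and $w_i\ge c$ give
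$$\overline Y\ge\sum_ie^{-w_ie^\varepsilon\hat z_p}\ge Q\,e^{c(z_p-e^\varepsilon\hat z_p)} .$$
In all cases, then, $z_p-e^\varepsilon\hat z_p\le C\sqrt{pL/N}$. It follows that
$$\log(\bar r/r)=w_t(z_p-e^\varepsilon\hat z_p)+(e^\varepsilon w_t-\underline w_t)\hat z_p\le C\sqrt{pL/N}+C\varepsilon L .$$
Since $r^*-r\le3\log(\bar r/r)$, this proves (7).

**Summation.** The rounds with $N=0$ cost at most $CKL$. Summing (7) within each pair and applying the Cauchy–Schwarz inequality across pairs, the other rounds cost at most
$$C\Big(LT\sum_{\text{pairs}}p\Big)^{1/2}+C\varepsilon LT\le CL^{3/2}\sqrt{KT}+C\varepsilon LT .$$
Adding $9T/K$ and substituting $K=\lceil T^{1/3}\rceil$ proves the lemma. □

### A.3. Proof of Theorem 6.8

**Part (a).** The function $\log p-w\Lambda_0(p)$ is strictly concave and tends to $-\infty$ at both ends of its domain. At its maximizer $p$, the number $1/(wp)$ is a subgradient of $\Lambda_0$. Let $p'$ be the maximizer for $w'>w$. The subgradient inequality at the points $0$ and $p'$ gives
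$$z\le1/w,\qquad z-z'\le(1-p'/p)/w .$$
If $p'<p$, monotonicity of subgradients gives $p'/p\ge w/w'$. In all cases $z-z'\le Ch$, and trivially $z-z'\le z$. Since $z\le C$, Lemma 6.1(b,c) yields
$$\Delta_J(p)\le Ch\min(h,z)\le C(h^2z)^{2/3}\le CD_J(p)^{2/3}.$$
So $\Phi(n)\le Cn^{1/3}$ by Lemma 6.1(d), and Theorem 6.7 applies.

For part (b) we use the following lemma.

**Lemma A.1.** *Let $\mathcal P=[0,\infty)$, $p_{\rm lo}>0$, $S_0(p_{\rm lo})=1$ and $\gamma\ge0$. Let $\log w_0$ lie in the interior of $U$. Suppose that*

(i) *$\log(p/p_{\rm lo})\le w_0\Lambda_0(p)$ for all $p$;*

(ii) *$\log\{V(\log(w_0-\delta))/p_{\rm lo}\}\ge c\delta^{1+\gamma}$ for all small $\delta>0$.*

*Then for large $n$ and $\delta=n^{-1/(2+\gamma)}$, the interval $J=[\log(w_0-\delta),\log(w_0+\delta)]$ has $\phi_J(n)\ge cn^{1/(2+\gamma)}$.*

*Proof.* At the right endpoint, $V\ge p_{\rm lo}$ and (i) give $g\ge\delta z$. At the left endpoint, (i) and (ii) give $g\ge(c\delta^{1+\gamma}-\delta z)_+$. Hence $g_J\ge\max(\delta z,c\delta^{1+\gamma})$. By Lemma 6.1(a,b), every price satisfies
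$$\Delta_J\ge c\delta\big(\delta^\gamma+\min(z,1)\big),\qquad 1/n+D_J\le C\delta^2\big(\delta^\gamma+\min(z,1)\big).$$
The ratio is at least $c/\delta$. □

**Part (b).** Put $w_0=1/\psi(p_{\rm lo})$. Condition (i) follows from $\Lambda_0(p)=\int_{p_{\rm lo}}^p\psi(s)\,ds/s$ for $p\ge p_{\rm lo}$ with $S_0(p)>0$, and it is trivial for other $p$.

For $p=p_{\rm lo}e^s$ with small $s>0$, the Lipschitz condition gives $\Lambda_0(p)\le s/w_0+Cs^2$. At the index $\log(w_0-\delta)$ we then have
$$\log(r/p_{\rm lo})\ge\delta s/w_0-Cs^2 .$$
Taking $s$ to be a small multiple of $\delta$ proves (ii) with $\gamma=1$.

For $n=T/d$ and $T\ge Cd^{5/2}$, the interval of Lemma A.1 has $d|J|^2\le1$. Lemma 6.3 completes the proof. □

### A.4. Proof of Theorem 6.9

**Bounded support.** Optimal prices exist and are bounded. Since $pe^{-wz}=V(u)\ge c$, they have $z\le C$. By Lemma 6.1(b,c), the price that is optimal at the left endpoint of $J$ satisfies $\Delta_J\le Chz\le CD_J^{1/2}$. Thus $\Phi(n)\le C\sqrt n$, and Theorem 6.7 gives the last claim of the theorem.

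By Theorem 6.7, any baseline with $\Phi(n)\asymp n^\alpha$ for large $n$ has the required regret when $T\ge Cd^{1+1/\alpha}$.

**The case $0<\alpha\le1/2$.** Write $\alpha=1/(2+\gamma)$. Define
$$\rho(z)=\frac2{1+z^{1/\gamma}}\ \text{ if }\gamma>0,\qquad \rho(z)=2\min(1,z^{-2})\ \text{ if }\gamma=0 .$$
Let $\log p(z)=\int_0^z\rho$. Set $S_0=1$ on $[0,1]$, $S_0(p(z))=e^{-z}$, and $S_0=0$ at any larger prices.

Lemma A.1 applies with $p_{\rm lo}=1$ and $w_0=2$. Condition (i) holds because $\rho\le2$. Condition (ii) holds because $\rho\ge2-\delta/2$ on $[0,(\delta/4)^\gamma]$. So $\Phi(n)\ge cn^\alpha$.

For $\gamma=0$ the support is bounded, which gives the matching upper bound. For $\gamma>0$, the optimal cumulative hazard at $w$ is $z=s^\gamma$, where $s=(2/w-1)_+\le1$. The quantity $s$ changes by at most $2h$ over $J$. If $s=0$, the price 1 has $\Delta_J=0$. Otherwise $z-z'\le Cs^\gamma\min(1,h/s)$, and Lemma 6.1(b,c) gives
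$$\Delta_J\le Chs^\gamma(h/s)^{\gamma/(2+\gamma)}=C(h^2z)^{1-\alpha}\le CD_J^{1-\alpha}.$$
Hence $\Phi(n)\le Cn^\alpha$.

**The case $1/2<\alpha\le2/3$.** Write $\alpha=(k+1)/(2k+1)$ with $k\ge1$, and use the baseline of Lemma 6.4. The upper bound follows from Theorem 6.7. With $n=T/d$, the interval of Lemma 6.4 has $\phi_J(n)\ge cn^\alpha/\log n$ and $d|J|^2\le Cdn^{-\alpha}\le1$. Lemma 6.3 gives the lower bound.

**The case $2/3<\alpha<1$.** Write $\alpha=2/(2+\theta)$ with $\theta=k/(k+1)$ and $k>0$. Define the baseline by $S_0(p(z))=e^{-z}$, where $\log p(z)=z-z^{-k}$ for $z>0$. Then, for a constant $c_k>0$,
$$\log r=-z^{-k}-(w-1)z,\qquad \log V=-c_k(w-1)^\theta .$$

The price that is optimal at $u'$ has $\Delta_J\le V(u)-V(u')\le Ch^\theta$. Together with Lemma 6.1(b), this gives $\phi_J(n)\le C\min(nh^\theta,h^{-2})\le Cn^\alpha$.

Conversely, take $w=1$ and $h=n^{-1/(2+\theta)}$. Then $g_J\ge z^{-k}$, and minimizing over $z$ shows that
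$$g_J=2z^{-k}+hz-c_kh^\theta\ge(2^{1-\theta}-1)c_kh^\theta .$$
By Lemma 6.1(a,b), every price satisfies
$$\Delta_J\ge c\big(h^\theta+\min(1,z^{-k})\big),\qquad 1/n+D_J\le Ch^2\big(h^\theta+\min(1,z^{-k})\big).$$
Therefore $\phi_J(n)\ge c/h^2=cn^\alpha$. □
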